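# The Price of Curvature in Local Procrustes Embedding: Sharp Scaling Laws and Forced Crumpling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local Procrustes measure of Goldberg and Ritov (2008) scores an embedding by how nearly it moves each neighborhood rigidly. We determine the order of its minimum over all $d$-dimensional outputs, for every smooth compact manifold of dimension $d\ge2$. For neighborhoods of radius $r$, exactly three nonzero orders occur: $r^2$ if the manifold can be unrolled, $r$ if it is flat but cannot be unrolled, and $r^{4/5}$ if it is curved. In the last case the minimum is comparable to $r^{4/5}\int\kappa^{2/5}$, where $\kappa$ is the size of the curvature. Thus the measure can be driven to zero on every manifold. We prove that on a curved manifold this requires a diverging amount of creasing, and gives false neighbors to a fixed fraction of the points. The optimal order is attained arbitrarily close to any contraction, including the constant map.

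**Keywords:** Manifold learning · Procrustes analysis · Curvature · Scaling laws · Piecewise isometries

## 1 Introduction

High-dimensional data often lie near a manifold of much lower dimension $d$. Many methods for finding $d$ coordinates for such data share one principle: small neighborhoods are nearly Euclidean, so their shapes should be preserved. Goldberg and Ritov (2008) turned this principle into a number. They fit a rigid motion to each neighborhood and average the normalized residuals. They proposed the result, $R_N$, both as a way to compare embeddings and as an objective to minimize.

Their theory for $R_N$ assumes that the manifold is an isometric image of a Euclidean domain. So do later guarantees for isometric manifold learning (Arias-Castro et al., 2020; Arias-Castro and Chau, 2020). Under this assumption the true coordinates have $R_N=O(r^2)$, where $r$ is the neighborhood radius. However, a measure of quality is needed precisely when the manifold is unknown, and a generic manifold is curved. Two of the three synthetic examples of Goldberg and Ritov, the cylinder and the hemisphere, violate the assumption.

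To interpret a value of $R_N$, one needs to know the best value that the data allow and what kind of output attains it. Since a sphere has no distortion-free map, one might expect curvature to keep $R_N$ away from zero, and the minimizer to resemble a good map projection.

We show that both expectations are false. The minimum tends to zero on every manifold, and we find its exact order in every case. On a curved manifold the order is $r^{4/5}$, and every output with a small score is crumpled. The lower bounds hold for arbitrary point configurations, with no assumption of smoothness, injectivity or orientation. The upper bounds come from a folding construction with control on the area of the folds.

Section 2 fixes the setting. Section 3 states the results and relates them to earlier work. Section 4 describes the folding construction, Section 5 treats the standard examples, and Section 6 discusses consequences and limitations. The Appendix contains the proofs.

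## 2 Problem setting and definitions

Let $\mathcal M\subset\mathbb R^q$ be a smooth, compact, connected submanifold of dimension $d\ge2$, possibly with boundary and corners. Write $g$ for its metric, $d_{\mathcal M}$ for geodesic distance, $B(p,t)$ for geodesic balls, and $\mu$ for volume normalized to total mass one. Let $\kappa(x)$ be the largest absolute value of a sectional curvature at $x$, and set
$$\mathcal K=\int_{\mathcal M}\kappa^{2/5}\,d\mu .$$

The manifold is *curved* if $\mathcal K>0$ and *flat* otherwise. It is *developable* if there is a smooth local isometry $\mathcal M\to\mathbb R^d$. Developable manifolds are flat, but the converse fails.

Let $X=(x_1,\dots,x_n)$ be a sample from $\mathcal M$, and let $N(i)$ be the index set of the neighborhood of $x_i$. Fix $\Lambda\ge1$, and put $a=1/(100d)$ and $m=nr^d/\mathrm{vol}(\mathcal M)$. The sample is *regular at scale $r$* if the following hold.

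* **(S1)** $N(i)$ contains every $j$ with $\|x_j-x_i\|\le r$, and no $j$ with $\|x_j-x_i\|>\Lambda r$.
* **(S2)** For each $x\in\mathcal M$, the number of $j$ with $\|x_j-x\|\le ar$ lies between $m/\Lambda$ and $\Lambda m$.

These conditions cover independent samples from a density bounded above and away from zero. By Chernoff's bound on a net, they hold for a suitable $\Lambda$, with probability tending to one, for $r$-ball neighborhoods when $r\to0$ and $nr^d/\log n\to\infty$. The same is true for $K$ nearest neighbors when $K/\log n\to\infty$ and $K/n\to0$, with $r$ of order $(K/n)^{1/d}$.

An *embedding* is any list $Y=(y_1,\dots,y_n)$ of points of $\mathbb R^d$. The *Procrustes statistic* of the $i$-th neighborhood is
$$G(X_i,Y_i)=\min_{A'A=I,\ b\in\mathbb R^q}\ \sum_{j\in N(i)}\|x_j-Ay_j-b\|^2 ,$$
where $A$ is a $q\times d$ matrix and $A'$ is its transpose. With $H$ the centering matrix, define
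$$e_i=\frac{G(X_i,Y_i)}{\|HX_i\|_F^2},\qquad R_N(X,Y)=\frac1n\sum_{i=1}^n e_i,\qquad R^*(X)=\inf_Y R_N(X,Y).$$

Throughout, samples are regular at scale $r$. Positive constants $c,C$ depend only on $d$ and $\Lambda$. Constants $c_{\mathcal M},C_{\mathcal M}$, the terms $O(\cdot)$ and $o(\cdot)$, and the meaning of "small $r$" may also depend on $\mathcal M$. None depends on $X$ or $Y$.

## 3 The best attainable embedding

We address two questions.

1. How small can $R_N$ be on a given manifold?
2. What do the embeddings with small $R_N$ look like?

Our main result answers the first question for curved manifolds.

**Theorem 1.** *If $\mathcal M$ is curved, then for all small $r$,*
$$c\,\mathcal K\,r^{4/5}\ \le\ R^*(X)\ \le\ C\,\mathcal K\,r^{4/5}. \tag{1}$$
*The lower bound remains valid if each $e_i$ is replaced by $\min(e_i,1)$.*

The proof occupies Appendices A.2 and A.3. The last sentence means that tearing the manifold, as some algorithms do (Kohli et al., 2021), cannot improve the order, even if a torn neighborhood is charged only a bounded amount.

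A simple calculation suggests the exponent. Flattening a piece of diameter $\ell$ causes relative distortion $\kappa\ell^2$. A fraction $r/\ell$ of the neighborhoods straddle the seams between pieces. The resulting cost $\kappa^2\ell^4+r/\ell$ is smallest when $\ell$ is of order
$$\ell=(r/\kappa^2)^{1/5}. \tag{2}$$
The proof must show that no other configuration does better, and that the pieces can be joined in $\mathbb R^d$ without gaps.

The flat manifolds fall into two further classes.

**Theorem 2.** *Let $\mathcal M$ be flat and let $r$ be small.*

*(a) If $\mathcal M$ is not developable, then $c_{\mathcal M}r\le R^*(X)\le C_{\mathcal M}r$.*

*(b) If $\mathcal M$ is developable and does not lie in an affine $d$-plane, then $c_{\mathcal M}r^2\le R^*(X)\le C_{\mathcal M}r^2$.*

The proof is in Appendix A.4. The upper bound in (b) is essentially Corollary 1 of Goldberg and Ritov (2008). If $\mathcal M$ lies in a $d$-plane, then $R^*=0$, so the classification is complete.

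The exponents $4/5$ and $1$ also govern the preservation of local distances. Define the *local stress*
$$R_S(X,Y)=\frac1n\sum_i s_i,\qquad s_i=\frac{\sum_{j,k\in N(i)}(\|y_j-y_k\|-\|x_j-x_k\|)^2}{\sum_{j,k\in N(i)}\|x_j-x_k\|^2}.$$

**Corollary 1.** *The bounds in (1) and in Theorem 2(a) also hold for $\inf_YR_S(X,Y)$.*

This is proved in Appendix A.5.

We turn to the second question. Say that $x_i$ has an *$L$-false neighbor* if some $j$ satisfies $\|y_i-y_j\|\le r$ and $\|x_i-x_j\|\ge Lr$.

**Theorem 3.** *Let $\mathcal M$ be curved. There are $\theta=\theta(d,\Lambda)>0$ and $c_{\mathcal M}>0$ with the following properties.*

*(a) If $r$ is small and $R_N(X,Y)\le c_{\mathcal M}$, then the fraction of neighborhoods with $e_i\ge\theta$ is at least $c_{\mathcal M}\,r\,R_N(X,Y)^{-1/4}$.*

*(b) For each $L\ge1$ there is $\rho>0$ such that, if $r\le\rho$ and $R_N(X,Y)\le\rho$, then a fraction at least $c_{\mathcal M}$ of the points have an $L$-false neighbor.*

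The proof is in Appendix A.6. A crease of unit area meets a fraction of order $r$ of the neighborhoods. In these units, (a) says that the crease area diverges as $R_N\to0$, and is at least of order $r^{-1/5}$ for a minimizer. In (b), the fraction does not depend on $L$.

Finally, a score of optimal order says very little about the large-scale shape of the output.

**Theorem 4.** *Let $\mathcal M$ be curved, and let $f:\mathcal M\to\mathbb R^d$ be $\lambda$-Lipschitz for $d_{\mathcal M}$, with $\lambda<1$. For small $r$ there is an embedding $Y$ with*
$$\max_i\|y_i-f(x_i)\|=O(r^{1/5}),\qquad R_N(X,Y)\le C\,\mathcal K\,r^{4/5}.$$
*Here the constants and the threshold for $r$ may also depend on $\lambda$.*

The proof is in Appendix A.3. For $f=0$, the entire manifold is packed into a ball of radius $O(r^{1/5})$, with a score within a constant factor of the best possible.

We now compare these results with earlier work. The closest lower bounds come from non-Euclidean elasticity, where the energy of a map is the mean squared distance of its differential from the *orientation-preserving* isometries. That energy has a positive infimum on a curved manifold (Lewicka and Pakzad, 2011). On a small ball its infimum is of order $\kappa^2\ell^4$ (Maor and Shachar, 2019). The latter result rests on the rigidity theorem of Friesecke et al. (2002), which fails when reflections are allowed, as they are in $R_N$. We show instead that most pairs of points keep their distance when the creases have small area. The idea of testing segments in both the domain and the image comes from the multiwell estimates of Conti and Schweizer (2006) and Jerrard and Lorent (2013).

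The balance (2) is familiar for crystals on curved surfaces, where stretching competes with line tension (Schneider and Gompper, 2005; Meng et al., 2014). Nair and Tobasco (2026) have announced rigorous scaling laws for a model of that kind. There the unknown is the shape of a crystal on a surface. Here the whole manifold must be embedded, in any dimension, and the effective line tension arises from the sampling.

On the constructive side, every Riemannian $d$-manifold has a length-preserving map to $\mathbb R^d$ (Gromov, 1986). Polyhedral spaces have piecewise linear ones, which can approximate any contraction. These results are due to Zalgaller, Krat and Akopyan (see Minemyer, 2012). Such maps were used for crumpled sheets by Conti and Maggi (2008). Existence alone gives no rate for $R_N$. We need distortion $O(\ell^2)$ together with fold area $O(1/\ell)$, and we obtain this by localizing the extension theorem of Brehm (1981).

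## 4 Folding algorithm

The embeddings of Theorem 4 are built as follows. The construction uses $\mathcal M$ itself, and its purpose is to show what the measure permits.

1. **Initialization.** Split $\mathcal M$ into finitely many regions on which $\kappa$ is nearly constant. In each region choose a mesh size $\ell$ as in (2).
2. **Concentration of the curvature.** Replace the metric by one that is flat on each simplex of the mesh. Lengths change by a relative amount of order $\kappa\ell^2$. The new metric is flat away from the faces of codimension two.
3. **Covering.** Cover the flat part by cubes whose sizes are proportional to their distance from these faces and from the region's boundary. Color the cubes with boundedly many colors, so that cubes of one color are well separated. Set $u=f$ at their centers.
4. **Folding.** One color at a time, extend $u$ to each cube as a piecewise rigid map that agrees with the values already chosen nearby.
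5. **Output.** Set $y_i=u(x_i)$.

Each cube receives boundedly many folds. At distance $\delta$ from the codimension-two faces, the fold area per unit volume is therefore at most of order $1/\delta$. This function is integrable in codimension two, which is why (1) contains no logarithm.

## 5 Examples

The three synthetic data sets of Goldberg and Ritov (2008) fall into the three different classes.

| Manifold | Geometry | Order of $R^*$ |
|---|---|---|
| Swissroll | developable | $r^2$ |
| Cylinder | flat, not developable | $r$ |
| Hemisphere | curved | $r^{4/5}$ |

The cylinder is not developable because a local isometry would send a closed geodesic to a straight segment, which cannot close up. Pressing the cylinder flat along two creases already has the optimal order.

Goldberg and Ritov compare their scores with a lower bound obtained from local PCA. That bound is $O(r^2)$ on every manifold, so it has the wrong order for both the cylinder and the hemisphere.

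The crumpled regime sets in slowly. For $2500$ uniform points on the unit hemisphere with $12$ neighbors, $r\approx0.1$ and $r^{1/5}\approx0.6$. The scale (2) is then comparable to the size of the manifold, so uncrumpled outputs at such sample sizes do not conflict with Theorem 3.

## 6 Discussion

The minimum of $R_N$ carries geometric information. Its exponent distinguishes the two obstructions to unrolling a manifold: curvature, and the failure of local flat coordinates to match around a loop. In the curved case its size determines $\int\kappa^{2/5}d\mu$ up to constants.

The minimizer, on the other hand, is a poor representation of a curved manifold. Goldberg and Ritov observed that some outputs with low scores place distant points together, and suggested penalizing this. Theorem 3(b) shows that on a curved manifold all outputs with sufficiently low scores do so. Any penalty that eliminates false neighbors must keep $R_N$ bounded away from zero.

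We have not shown that $r^{-4/5}R^*$ converges, and we have not treated noisy data. The conformal measure $R_C$ of Goldberg and Ritov is at most $R_N$, so our upper bounds apply to it. Our lower bounds do not.

## Appendix A. Proofs

### A.1 From an embedding to a smooth map

For small $r$, conditions (S1) and (S2) give
$$|N(i)|\le Cm,\qquad cmr^2\le\|HX_i\|_F^2\le Cmr^2. \tag{3}$$
The lower bound holds because $N(i)$ contains two clusters of at least $m/\Lambda$ points at distance about $r/2$.

Let $E^r$ denote the $r$-neighborhood of $E$ in $\mathcal M$. Integrating (S2) shows that a set $E$ at distance at least $r$ from $\partial\mathcal M$ contains a fraction at most $C\mu(E^r)$ of the sample. The fraction within distance $O(r)$ of $\partial\mathcal M$ is $O(r)$. We also use that $d_{\mathcal M}(x,x')/\|x-x'\|\to1$ uniformly as $\|x-x'\|\to0$. We write $\mathrm{II}$ for the second fundamental form.

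**Lemma 1.** *Let $x$ be at distance at least $r$ from $\partial\mathcal M$. Let $F$ be an affine map on $\mathbb R^q$ whose linear part $F_0$ has norm at most $2$. Suppose that*
$$\sum_{\|x_j-x\|\le r/2}\|F(x_j)\|^2\le m\tau^2r^2 .$$
*Then for every unit vector $v\in T_x\mathcal M$,*
$$\|F(x)\|+r\|F_0v\|+r^2\|F_0\,\mathrm{II}(v,v)\|\le C\tau r+O(r^3).$$

*Proof.* On the ball $D\subset T_x\mathcal M$ of radius $r/4$ we have $F(\exp_xv)=\pi(v)+O(r^3)$, where
$$\pi(v)=F(x)+F_0v+\tfrac12F_0\mathrm{II}(v,v).$$
Let $s=\sup_D\|\pi\|$. The constant, linear and quadratic parts of $\pi$ are bounded on $D$ by $s$, $s$ and $2s$. Hence $\pi$ is $(20s/r)$-Lipschitz on $D$.

Given $v\in D$, choose $v'$ within $2ar$ of $v$ with $\|v'\|\le r/4-2ar$. By (S2), some $x_j$ within $ar$ of $\exp_xv'$ has $\|F(x_j)\|\le\sqrt\Lambda\,\tau r$. Then $x_j=\exp_xw$ with $w\in D$ and $\|w-v\|\le4ar$. Therefore $s\le C\tau r+O(r^3)+80as$. Since $80a\le2/5$, the claim follows. ∎

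Fix an embedding $Y$, with optimal Procrustes pairs $(A_i,b_i)$. Choose a maximal $ar$-separated set $\{p_\alpha\}\subset\mathcal M$ for the Euclidean distance. The patches
$$D_\alpha=\{x\in\mathcal M:\|x-p_\alpha\|\le2ar\}$$
have overlap at most $C$. They support a smooth partition of unity $\omega_\alpha$ with $\|\nabla^k\omega_\alpha\|\le Cr^{-k}$ for $k=1,2$.

Let $i(\alpha)$ minimize $e_i$ among the sample points within $ar$ of $p_\alpha$. A minimum is at most an average. So for every nondecreasing $\varphi\ge0$ and every $E\subset\mathcal M$,
$$\sum_{\alpha:\,D_\alpha\cap E\ne\emptyset}\varphi(e_{i(\alpha)})\le\frac Cm\sum_{x_i\in E^r}\varphi(e_i). \tag{4}$$
Define
$$T_\alpha(x)=A_{i(\alpha)}'(x-b_{i(\alpha)}),\qquad u=\sum_\alpha\omega_\alpha T_\alpha,\qquad \varepsilon(x)=C_0\Big(\sqrt r+\max_{\alpha:\,x\in D_\alpha}\sqrt{e_{i(\alpha)}}\Big).$$

**Lemma 2.** *For a suitable $C_0=C_0(d,\Lambda)$ and small $r$, at every $x$ at distance at least $r$ from $\partial\mathcal M$,*
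$$\big|\|du(v)\|-1\big|\le\varepsilon(x)\ \text{ for unit }v\in T_x\mathcal M,\qquad\|\nabla^2u\|\le\varepsilon(x)/r. \tag{5}$$
*Moreover,*
$$\int\varepsilon^2d\mu\le C(r+R_N),\qquad\frac1n\sum_j\|u(x_j)-y_j\|^2\le Cr^2R_N. \tag{6}$$

*Proof.* For $j\in N(i)$ let $\xi_{ij}=x_j-A_iy_j-b_i$. Then $\sum_j\|\xi_{ij}\|^2\le Cmr^2e_i$, and
$$A_i'(x_j-b_i)-y_j=A_i'\xi_{ij},\qquad(I-A_iA_i')(x_j-b_i)=(I-A_iA_i')\xi_{ij}. \tag{7}$$
If $x\in D_\alpha$, then $N(i(\alpha))$ includes all sample points within $r/2$ of $x$.

Put $\tau=\varepsilon(x)/C_0\ge\sqrt r$. Fix $\beta$ with $x\in D_\beta$, and let $(A,b)$ be the pair of $i(\beta)$. Apply Lemma 1 to $T_\alpha-T_\beta$ for each $D_\alpha\ni x$, and to $(I-AA')(\cdot-b)$. For unit tangent vectors $v$ we obtain
$$\|(T_\alpha-T_\beta)(x)\|\le C\tau r,\qquad\|d(T_\alpha-T_\beta)v\|\le C\tau,\qquad1-C\tau\le\|A'v\|\le1 .$$
The Hessian of each $T_\alpha$ on $\mathcal M$ is $O(1)$. Differentiating $u=T_\beta+\sum_\alpha\omega_\alpha(T_\alpha-T_\beta)$ gives (5).

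The first bound in (6) follows from (4), since $\mu(D_\alpha)\le Cm/n$. For the second, (7) and convexity give $\sum_j\|u(x_j)-y_j\|^2\le Cmr^2\sum_\alpha e_{i(\alpha)}$, and (4) applies again. ∎

For $0<\eta\le1/10$, set $\theta_\eta=(\eta/2C_0)^2$, where we may assume $C_0\ge1$. Call $D_\alpha$ *$\eta$-bad* if $e_{i(\alpha)}\ge\theta_\eta$. If $r\le\theta_\eta$, then $\varepsilon\le\eta$ outside the $\eta$-bad patches. Away from $\partial\mathcal M$, each patch has volume at most $Cr^d$ and a smooth boundary of area at most $Cr^{d-1}$.

We will also need the following compactness statement.

**(C)** *If $r\to0$ and $R_N\to0$ along a sequence, then, after translations, a subsequence of the maps $u$ converges almost everywhere on the interior of $\mathcal M$ to a locally $1$-Lipschitz map.*

Indeed, $\|du\|\le1+\varepsilon$ and $\varepsilon\to0$ in $L^2$. Apply the Poincaré inequality and Rellich's theorem on a connected exhaustion of the interior. The limit $f$ has $\|df\|\le1$ by weak lower semicontinuity of $\int(\|du\|-1)_+^2$.

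### A.2 Proof of the lower bound in Theorem 1

We show first that a map with few bad patches nearly preserves most distances. We then show that curvature forces a definite fraction of the distances to change.

**Lemma 3.** *Let $0<\eta\le1/10$, $B=B(p,\ell)$ and $B^*=B(p,6\ell)$. Assume that for each $x\in B$, the map $\exp_x$ is a $(1+\eta)$-bi-Lipschitz diffeomorphism from the ball of radius $8\ell$ into the interior of $\mathcal M$.*

*Let $u:B^*\to\mathbb R^d$ be smooth. Let $\Omega\subset B^*$ be open, with relative boundary $\partial\Omega$ contained in finitely many smooth hypersurfaces. Suppose that $|\|du(v)\|-1|\le\varepsilon\le\eta$ on $\Omega$ for unit $v$, and that*
$$\mathrm{vol}(B^*\setminus\Omega)\le\eta\ell^d,\qquad\mathrm{area}(\partial\Omega)\le\eta\ell^{d-1}.$$
*Then, outside a set of pairs $(x,x')\in B\times B$ of measure at most $C\eta\ell^{2d}$,*
$$\big|\|u(x)-u(x')\|-d_{\mathcal M}(x,x')\big|\le\eta^{-1}\ell^{1-d}\int_\Omega\varepsilon\,d\mathrm{vol}.$$

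*Proof.* Rescale so that $\ell=1$. We apply one argument to two metrics $h$: the metric $g$, and the pullback of the Euclidean metric by $u$. By continuity, both are Riemannian near $\Omega\cup\partial\Omega$. On that set, $h$-lengths lie between $1-\eta$ and $1+\eta$ times $g$-lengths.

Let $V=\{(x,v):x\in B\cap\Omega,\ \|v\|_h<3\}$, with the Liouville measure of $h$. Let $V_0\subset V$ consist of the vectors whose $h$-geodesic $\gamma$ stays in $\Omega$ for $0\le t\le1$. While it is in $\Omega$, a geodesic starting in $V$ has $g$-speed less than $4$, so it remains in $B(p,5)$. Hence every geodesic starting in $V\setminus V_0$ reaches $\partial\Omega$.

The geodesic flow preserves Liouville measure. This gives
$$|V\setminus V_0|\le C\,\mathrm{area}(\partial\Omega)\le C\eta,\qquad\int_{V_0}\int_0^1\varepsilon(\gamma(t))\,dt\le C\int_\Omega\varepsilon. \tag{8}$$
For the first bound, cover $V\setminus V_0$ by flowing backward, for time at most $1$, from vectors of length less than $3$ based on $\partial\Omega$. The Jacobian of this parametrization is the absolute normal component of the vector, which is at most $3$. For the second bound, change variables by the time-$t$ flow for each $t$.

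Consider $\Phi(x,v)=(x,\gamma(1))$ on $V_0$. It is injective, and its Jacobian with respect to $\mathrm{vol}\otimes\mathrm{vol}$ lies between $(1+C\eta)^{-1}$ and $1+C\eta$. For $h=g$ this is the assumption on $\exp_x$. For the pullback metric it follows from
$$u(\gamma(t))=u(x)+t\,du(v).$$

Let $\omega$ be the volume of the Euclidean unit ball. By (8) and the volume assumption, $\Phi(V_0)$ has measure at least $3^d\omega^2-C\eta$. It is contained in
$$\{(x,x'):x\in B,\ d_{\mathcal M}(x,x')<3/(1-\eta)\}.$$
This set has measure at most $3^d\omega^2+C\eta$ and contains $B\times B$. Consequently $\Phi(V_0)$ covers $B\times B$ up to measure $C\eta$.

Let $(x,x')=\Phi(x,v)$. For $h=g$ we have $d_{\mathcal M}(x,x')=\|v\|_g$, and the length of $u\circ\gamma$ gives
$$\|u(x)-u(x')\|\le d_{\mathcal M}(x,x')+4\int_0^1\varepsilon(\gamma)\,dt .$$
For the pullback metric we have $\|u(x)-u(x')\|=\|v\|_h$, and the $g$-length of $\gamma$ gives
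$$d_{\mathcal M}(x,x')\le\|u(x)-u(x')\|+4\int_0^1\varepsilon(\gamma)\,dt .$$
By (8) and Markov's inequality, each error term is at most $\eta^{-1}\int_\Omega\varepsilon$ outside a set of measure $C\eta$. ∎

Fix a compact subset $\mathcal M_0$ of the interior of $\mathcal M$ on which $\kappa>0$, with $\int_{\mathcal M_0}\kappa^{2/5}d\mu\ge\mathcal K/2$.

**Lemma 4.** *There are $c_1,c_2>0$, depending only on $d$, such that the following holds for all small $\ell$, uniformly in $p\in\mathcal M_0$. For every measurable $u:B(p,\ell)\to\mathbb R^d$, the pairs with*
$$\big|\|u(x)-u(x')\|-d_{\mathcal M}(x,x')\big|>c_1\kappa(p)\ell^3 \tag{9}$$
*form a set of measure at least $c_2\ell^{2d}$.*

*Proof.* Write $\kappa=\kappa(p)$. For $z,z'\in T_p\mathcal M$, let $Q(z,z')$ be the sectional curvature of their span times $\|z\wedge z'\|^2$. This is a polynomial with coefficients bounded by $C\kappa$. For $\|z\|,\|z'\|\le1$, the standard expansion of the distance is
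$$\ell^{-2}d_{\mathcal M}(\exp_p\ell z,\exp_p\ell z')^2=\|z-z'\|^2-\tfrac13\ell^2Q(z,z')+O(\ell^3). \tag{10}$$

Choose an orthonormal basis with $|Q(v_1,v_2)|=\kappa$. Consider the $d+2$ points and weights
$$(z_j)=\tfrac12(v_1,-v_1,v_2,-v_2,v_3,\dots,v_d),\qquad(w_j)=(1,1,-1,-1,0,\dots,0).$$
The points affinely span $T_p\mathcal M$, and $|\sum_{j,k}w_jw_kQ(z_j,z_k)|=\kappa/2$. Their affine dependence, normalized by $w_1=1$, varies smoothly with the points. So there is $c_0=c_0(d)$ such that every configuration within $c_0$ of this one lies in the unit ball, spans with uniform constants, and has weights satisfying
$$|w_j|\le2,\qquad\sum w_j=0,\qquad\sum w_jz_j=0,\qquad\Big|\sum_{j,k}w_jw_kQ(z_j,z_k)\Big|\ge\kappa/4 .$$

Suppose that for such a configuration no pair of the points $\exp_p\ell z_j$ satisfies (9). Put $\zeta_j=u(\exp_p\ell z_j)/\ell$ and $\Delta_{jk}=\|\zeta_j-\zeta_k\|^2-\|z_j-z_k\|^2$. By (10),
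$$\big|\Delta_{jk}+\tfrac13\ell^2Q(z_j,z_k)\big|\le Cc_1\kappa\ell^2+O(\ell^3).$$
With $s=\sum w_j\zeta_j$, expanding the squares gives
$$\sum_jw_j(\Delta_{jk}-\Delta_{j1})=-2s\cdot(\zeta_k-\zeta_1),\qquad\sum_{j,k}w_jw_k\Delta_{jk}=-2\|s\|^2 .$$
The Gram matrix of the $\zeta_k-\zeta_1$ is within $O(\ell^2)$ of that of the $z_k-z_1$, so these vectors span $\mathbb R^d$ with uniform constants. The first identity thus gives $s=O(\ell^2)$. The second then gives
$$\kappa\ell^2/12\le Cc_1\kappa\ell^2+O(\ell^3),$$
which is false for small $c_1$ and $\ell$.

Every configuration in a product of $d+2$ balls of radius $c_0$ therefore contains a pair satisfying (9). A union bound over the pairs of indices finishes the proof. ∎

Fix $\eta$ so that $C\eta<c_2$ in Lemma 3, and let $\theta=\theta_\eta$.

**Lemma 5.** *If $\ell$ is small, $r\le\ell$ and $p\in\mathcal M_0$, then every embedding satisfies at least one of*
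$$\frac1n\#\{i:x_i\in B(p,7\ell),\ e_i\ge\theta\}\ge c\,\frac r\ell\,\mu(B(p,\ell)), \tag{11}$$
$$\frac1n\sum_{x_i\in B(p,7\ell)}\min(e_i,\theta)\ge\big(c\,\kappa(p)^2\ell^4-Cr\big)\,\mu(B(p,\ell)). \tag{12}$$

*Proof.* Let $J$ be the number of $\eta$-bad patches meeting $B^*$, and let $\Omega$ be $B^*$ with these patches removed. There is $c_3>0$ such that the hypotheses of Lemma 3 hold whenever $J\le c_3(\ell/r)^{d-1}$.

If $J$ is larger, then (4), with $\varphi$ the indicator of $[\theta,\infty)$, gives (11).

Otherwise, some pair satisfies both (9) and the conclusion of Lemma 3. Thus $\int_\Omega\varepsilon\,d\mathrm{vol}\ge c\kappa(p)\ell^{d+2}$. By Cauchy–Schwarz, $\int_\Omega\varepsilon^2d\mathrm{vol}\ge c\kappa(p)^2\ell^{d+4}$. On $\Omega$ we have
$$\varepsilon^2\le Cr+C\sum_\alpha1_{D_\alpha}\min(e_{i(\alpha)},\theta),$$
and (4) gives (12). ∎

Now take $\ell(p)=(r/\kappa(p)^2)^{1/5}$. For small $r$, either alternative implies
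$$\frac1n\sum_{x_i\in B(p,7\ell(p))}\min(e_i,1)\ge c\,r^{4/5}\kappa(p)^{2/5}\mu(B(p,\ell(p))).$$
The radii tend to zero uniformly on $\mathcal M_0$. By continuity of $\kappa$, the right side is at least $c\,r^{4/5}\int_{B(p,35\ell(p))}\kappa^{2/5}d\mu$. By Vitali's lemma, choose disjoint balls $B(p,7\ell(p))$ whose fivefold enlargements cover $\mathcal M_0$. Summing over them gives
$$\frac1n\sum_i\min(e_i,1)\ge c\,\mathcal K\,r^{4/5}.\qquad∎$$

### A.3 Proof of Theorem 4 and of the upper bound in Theorem 1

Rigid motions here include reflections. The first lemma is the theorem of Brehm (1981). We repeat his argument in order to bound the number of pieces.

**Lemma 6.** *Let $F\subset\mathbb R^d$ have at most $k$ points, let $u:F\to\mathbb R^d$ be $1$-Lipschitz, and let $Q$ be a cube. Then $u$ has a $1$-Lipschitz extension $v:\mathbb R^d\to\mathbb R^d$ such that at most $C(d,k)$ hyperplanes cut $Q$ into cells on each of which $v$ is a rigid motion.*

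*Proof.* After scaling and translating, $F\cup Q$ lies in the unit ball and $u(F)$ in the ball of radius $2$. Start with the map $v$ that replaces each coordinate by its distance to $\mathbb Z$. It is bounded, and it is rigid on the cells of the half-integer grid. We correct it at one point $z\in F$ at a time, adding boundedly many hyperplanes each time.

Let $w=u(z)$, suppose $v(z)\ne w$, and put
$$U=\{x:\|v(x)-w\|>\|x-z\|\}.$$
This set is open and bounded. It contains $z$ and none of the previously corrected points. It is star-shaped about $z$, because $v$ is $1$-Lipschitz.

Let $P$ be a closed cell meeting $U$, on which $v$ equals the rigid motion $T$. Then $T^{-1}w\ne z$, and $P\cap U$ is the part of $P$ strictly on the side of $z$ of the bisector $\Pi_P$ of $z$ and $T^{-1}w$. It follows that $\partial U$ is the union of the polytopes $P\cap\Pi_P$. No $\Pi_P$ contains $z$, so $\partial U$ contains no radial segment. Each ray from $z$ therefore meets $\partial U$ exactly once.

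On the cone with apex $z$ and base $P\cap\Pi_P$, replace $v$ by reflection in $\Pi_P$ followed by $T$. This motion sends $z$ to $w$ and agrees with $v$ on the base. The definitions on different cones agree, because on each radial segment they are determined by the endpoints. The new map is continuous and piecewise rigid, hence $1$-Lipschitz.

Its values lie on segments between $w$ and old values, so they remain bounded by $\max(2,\sqrt d)$. Thus $U$ always lies in a fixed ball and meets boundedly many cells. Adding the hyperplanes of the facets of the full-dimensional cones completes the step. ∎

The next lemma makes this construction local, with bounds that do not depend on the space.

**Lemma 7.** *Let $W$ be a separable metric space, and let $\delta:W\to[0,\infty)$ be $1$-Lipschitz. Suppose that whenever $\delta(x)>0$, the open ball $B(x,\delta(x))$ is isometric to a ball in $\mathbb R^d$ with center corresponding to $x$ and radius $\delta(x)$. Let $f:W\to\mathbb R^d$ be $\lambda$-Lipschitz, with $\lambda<1$.*

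*Then there are a $1$-Lipschitz map $u:W\to\mathbb R^d$ with $\|u-f\|\le\delta$ and a set $\Sigma$ such that:*

1. *$u$ is a local isometry on $\{\delta>0\}\setminus\Sigma$;*
2. *each set $\Sigma\cap B(x,\delta(x)/2)$ lies in at most $C(d,\lambda)$ hyperplanes.*

*Proof.* In this proof, "bounded" means bounded in terms of $d$ and $\lambda$. Let $\sigma=(1-\lambda)/(200\sqrt d)$. Choose a maximal set $P\subset\{\delta>0\}$ in which distinct points $p,p'$ are at distance at least $\sigma\min(\delta(p),\delta(p'))$. For $p\in P$, let $Q_p$ be a closed cube with center $p$ and side $2\sigma\delta(p)$, and let $B_p=B(p,\delta(p)/10)$. By maximality, the cubes cover $\{\delta>0\}$.

If $B_p$ meets $B(x,\delta(x)/2)$, then $p$ is within $2\delta(x)/3$ of $x$, and $\delta(p)\ge\delta(x)/3$. Euclidean packing shows that there are boundedly many such $p$. We can therefore color $P$ with boundedly many colors so that balls $B_p$ of the same color are disjoint.

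Let $W_k$ be the union of $P$, the set $\{\delta=0\}$, and the cubes of the first $k$ colors. Set $u=f$ on $W_0$. We extend $u$ to $W_k$ inductively, keeping three properties:

* $u$ is $1$-Lipschitz on $W_k$;
* $\|u-f\|\le(1-\lambda)\delta/50$ on $W_k$;
* each cube treated so far is cut by boundedly many hyperplanes into cells on which $u$ is rigid.

Let $p$ have color $k$. The earlier cubes meeting $B_p$ are bounded in number and lie in the Euclidean ball $B(p,\delta(p)/2)$. Let $F$ consist of the vertices of their cells together with $P\cap B_p$. Apply Lemma 6 to $u|_F$ and $Q_p$, obtaining $v$.

A $1$-Lipschitz map that agrees with a rigid motion on a finite set agrees with it on the convex hull. This follows because a convex combination $\sum t_jz_j$ is the unique minimizer of $\sum t_j\|\cdot-z_j\|^2$. Hence $v=u$ on $W_{k-1}\cap B_p$. Define $u=v$ on $Q_p$, and do the same for every point of color $k$.

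The third property holds by Lemma 6, and $u$ is $1$-Lipschitz on each $W_k\cap B_p$. Since $u(p)=f(p)$, every $x\in Q_p$ satisfies
$$\|u(x)-f(x)\|\le2\sqrt d\,\sigma\delta(p)\le(1-\lambda)\delta(x)/50 .$$
It remains to compare $x\in Q_p$ with $x'\in W_k\setminus B_p$. Their distance $t$ is at least $\delta(x)/20$, so $\delta(x)+\delta(x')\le41t$. Therefore
$$\|u(x)-u(x')\|\le\lambda t+\tfrac{41}{50}(1-\lambda)t\le t .$$

The induction ends after boundedly many steps. Let $\Sigma$ be the union of the facets of all the cells. ∎

We next move the curvature to codimension two. Piecewise flat approximation of a metric is classical (Cheeger et al., 1984; Dyer et al., 2015). We prove the version that we need.

**Lemma 8.** *Let $g$ be a smooth metric on $\mathbb R^d$ with $I/2\le g\le2I$ and $|\partial g|^2+|\partial^2g|\le\bar\kappa$. Take the standard (Freudenthal) triangulation of the lattice $\ell\mathbb Z^d$, with $(d-2)$-skeleton $S$. If $\bar\kappa\ell^2\le c$, there are a homeomorphism $\Psi$ of $\mathbb R^d$ and a metric $g_\ell$, constant on each simplex, such that:*

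1. *$\Psi-\mathrm{id}$ is $C\sqrt{\bar\kappa}\,\ell$-Lipschitz, and on each simplex $\Psi$ is quadratic with $|D^2\Psi|\le C\sqrt{\bar\kappa}$;*
2. *$|\Psi^*g-g_\ell|\le C\bar\kappa\ell^2$;*
3. *in the length metric $d_\ell$ of $g_\ell$, each ball $B(x,c\,d_\ell(x,S))$ is Euclidean in the sense of Lemma 7.*

*Proof.* View the Christoffel symbols $\Gamma$ as a vector-valued bilinear form. Then $|\Gamma|\le C\sqrt{\bar\kappa}$ and $|\partial\Gamma|\le C\bar\kappa$. Let $\phi_v$ be the piecewise linear hat function of the vertex $v$, and set
$$\Psi(x)=x+\tfrac12\sum_{\text{edges }[v,w]}\phi_v(x)\phi_w(x)\,\Gamma_{(v+w)/2}(w-v,w-v).$$
Property 1 is immediate, and it makes $\Psi$ a bi-Lipschitz homeomorphism. On each simplex, let $g_\ell$ be the quadratic form that gives each edge $[v,w]$ the squared length $g_{(v+w)/2}(w-v,w-v)$.

Fix a simplex and let $\Gamma_0$ be the value of $\Gamma$ at one of its points. On the simplex,
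$$\sum_{[v,w]}\phi_v\phi_w\,\Gamma_0(w-v,w-v)=\sum_v\phi_v\,\Gamma_0(v,v)-\Gamma_0(x,x).$$
Hence $|D^2\Psi+\Gamma_0|\le C\bar\kappa\ell$. The Christoffel symbols of $\Psi^*g$ equal
$$(D\Psi)^{-1}\big(D^2\Psi+\Gamma_{\Psi}(D\Psi,D\Psi)\big),$$
so they are bounded by $C\bar\kappa\ell$. Thus $\Psi^*g$ varies by at most $C\bar\kappa\ell^2$ on the simplex.

At the midpoint of $[v,w]$ we have $D\Psi(w-v)=w-v$, and $\Psi$ moves that point by at most $C\sqrt{\bar\kappa}\,\ell^2$. So the values of $\Psi^*g$ and $g_\ell$ on this edge vector differ by at most $C\bar\kappa\ell^4$. A quadratic form is determined by its values on the edge vectors, which proves property 2. In particular, $g_\ell$ is uniformly positive definite.

Two distinct $(d-1)$-faces meet only within $S$. Since the triangulation is periodic and scales with $\ell$, a ball about $x$ of radius $c\,\mathrm{dist}(x,S)$ meets at most one such face. It therefore lies in two adjacent simplices. Their metrics agree on the common face, so they unfold isometrically into $\mathbb R^d$. Decreasing $c$ gives property 3. ∎

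**Lemma 9.** *Let $u:\mathcal M\to\mathbb R^d$ be $2$-Lipschitz and let $y_j=u(x_j)$. Then $e_i\le C$ for all $i$. Suppose also that $u$ is smooth on $B(x_i,2\Lambda r)$ with Hessian $O(1)$, and that the singular values of $du$ at $x_i$ are within $\tau$ of $1$. Then $e_i\le C\tau^2+O(r^2)$.*

*Proof.* The first claim follows from (3). For the second, polar decomposition gives a linear isometry $A:\mathbb R^d\to T_{x_i}\mathcal M$ with $\|A\,du-I\|\le\tau$. By Taylor's formula, $\|x_j-x_i-A(y_j-y_i)\|\le C\tau r+O(r^2)$ for $j\in N(i)$. Now use (3). ∎

*Proof of Theorem 4.* Constants may now depend on $\lambda$. We first fix a small $\rho>0$, and then let $r\to0$.

Extend $\mathcal M$ slightly beyond its boundary. Cover it by finitely many geodesic balls $B_k$ of the extension, with radius $\rho$ and centers $p_k\in\mathcal M$. Put
$$U_k=(B_k\cap\operatorname{int}\mathcal M)\setminus\bigcup_{l<k}\overline{B_l},\qquad\kappa_k=\kappa(p_k)+\sqrt\rho,\qquad\ell_k=(r/\kappa_k^2)^{1/5}.$$
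The $U_k$ are disjoint, their closures cover $\mathcal M$, and their boundaries lie in finitely many compact smooth hypersurfaces. For small $\rho$,
$$\sum_k\kappa_k^{2/5}\mu(U_k)\le2\mathcal K. \tag{13}$$

Work in normal coordinates at $p_k$. Replace $g$ by $I+\chi(x/\rho)(g-I)$, where $\chi$ is a fixed cutoff equal to $1$ on the ball of radius $2$. By the Taylor expansion of $g$ in these coordinates, Lemma 8 applies with $\bar\kappa=C\kappa_k$ and $\ell=\ell_k$.

Let $W=\Psi^{-1}(\overline{U_k})$, with the restriction of $d_\ell$, and define
$$\delta(x)=c\,\min\big\{d_\ell(x,S),\ d_\ell\big(x,\mathbb R^d\setminus\Psi^{-1}(U_k)\big)\big\}.$$
Note that $\delta\le C\ell_k$. If $\rho$ and $r$ are small, $\Psi:W\to(\overline{U_k},d_{\mathcal M})$ has bi-Lipschitz constant as close to $1$ as we wish. In particular, $f\circ\Psi$ is $(1+\lambda)/2$-Lipschitz. Apply Lemma 7 to it, and compose the result with $\Psi^{-1}$.

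This gives a $2$-Lipschitz map on $\overline{U_k}$ that equals $f$ outside $U_k$. Together these maps define a $2$-Lipschitz map $u$ on $\mathcal M$, with $\|u-f\|=O(r^{1/5})$. Set $y_i=u(x_i)$.

Let $\Sigma_k$ be the image under $\Psi$ of the union of $\Sigma$ and the $(d-1)$-skeleton. On $U_k\setminus\Sigma_k$, the map $u$ is smooth with Hessian $O(1)$, and its singular values are within $C\kappa_k\ell_k^2$ of $1$. By Lemma 9,
$$e_i\le C\kappa_k^2\ell_k^4+O(r^2)$$
for every $x_i\in U_k$ at distance more than $2\Lambda r$ from $\Sigma_k\cup\partial U_k$. The remaining points have $e_i\le C$, and we must count them.

Let $t=Cr$. The $t$-neighborhood of $\Sigma$ in $W$ has volume at most
$$C\int_W\min(1,t/\delta). \tag{14}$$
For the part where $\delta\le20t$ this is clear. For the rest, choose disjoint balls $B(x,\delta(x)/20)$ whose fivefold enlargements cover it. By Lemma 7, the neighborhood occupies volume at most $Ct\,\delta(x)^{d-1}$ in each enlarged ball. Summing gives (14).

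Because $S$ has codimension two, the integral of $1/\mathrm{dist}(\cdot,S)$ over a simplex is at most $C\ell_k^{d-1}$. The $s$-neighborhood of $\partial U_k$ has volume $O(s)$. Hence (14) is at most
$$C\,\frac r{\ell_k}\big(\mathrm{vol}(U_k)+o(1)\big)+O\big(r\log(1/r)\big).$$
The $t$-neighborhoods of the $(d-1)$-skeleton and of $\partial U_k$ obey the same bound. Converting volumes to sample fractions as in A.1, and using (13), we get
$$R_N(X,Y)\le C\sum_k\Big(\kappa_k^2\ell_k^4+\frac r{\ell_k}\Big)\mu(U_k)+o(r^{4/5})\le C\,\mathcal K\,r^{4/5}.$$
This proves Theorem 4. The case $f=0$, $\lambda=0$ completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

*Upper bound in (a).* The flat metric extends to a flat metric on an open manifold $W\supset\mathcal M$. To see this, regard the developing map as a section of a flat bundle of Euclidean spaces over $\mathcal M$. The bundle and the section extend over a collar, and the section remains an immersion near $\mathcal M$.

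Apply Lemma 7 to $W$, with $f=0$ and $\delta=(\delta_0-\mathrm{dist}(\cdot,\mathcal M))_+$ for a small fixed $\delta_0$. The resulting map is a local isometry on $\mathcal M$ outside finitely many pieces of hyperplanes. A fraction $O(r)$ of the sample lies within $2\Lambda r$ of these pieces. Lemma 9 gives $R_N=O(r)$.

*Lower bound in (a).* If the bound fails, there is a sequence of samples and embeddings with $r\to0$ and $R_N=o(r)$. Let $f$ be the limit given by (C).

Fix an interior ball $B=B(p,\ell)$ such that $B(p,9\ell)$ is Euclidean, and fix any $\eta\le1/10$. By (4), the number of $\eta$-bad patches meeting $B(p,6\ell)$ is $o(r^{1-d})$. Their total volume and boundary area tend to zero, so Lemma 3 eventually applies. Its error bound tends to zero by (6).

Thus $f$ preserves the distances of all pairs in $B\times B$ outside a set of measure $C\eta\ell^{2d}$. Since $\eta$ is arbitrary and $f$ is continuous, $f$ is an isometry on $B$. So $f$ is a local isometry on the interior of $\mathcal M$. Near a boundary point it differs from a flat chart by a rigid motion, and hence extends smoothly. Then $\mathcal M$ is developable, a contradiction.

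*Part (b).* For the upper bound, apply Lemma 9 to a local isometry.

For the lower bound, $\mathrm{II}$ does not vanish identically. So there is an interior ball on which $\max_{\|v\|=1}\|\mathrm{II}(v,v)\|\ge c_{\mathcal M}$. For $x_i$ in this ball, (7) and Lemma 1 give
$$\|(I-A_iA_i')v\|+r\,\|(I-A_iA_i')\mathrm{II}(v,v)\|\le C\sqrt{e_i}+O(r^2)$$
for all unit tangent vectors $v$. If $e_i$ is below a small constant, the first term shows that the range of $A_i$ is close to $T_{x_i}\mathcal M$. Then $I-A_iA_i'$ retains at least half the length of each normal vector, and the second term gives $e_i\ge c_{\mathcal M}r^2$. For larger $e_i$ this inequality is trivial. By (S2), the ball contains a fixed positive fraction of the sample. ∎

### A.5 Proof of Corollary 1

We have $|\|y_j-y_k\|-\|x_j-x_k\||\le\|\xi_{ij}-\xi_{ik}\|$. Squaring and summing gives $s_i\le e_i$, so the upper bounds transfer.

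Through (4), the lower-bound arguments use the $e_i$ only on one compact subset of the interior at a time. It therefore suffices to prove
$$e_i\le Cs_i+O(r^2)$$
for $x_i$ at distance at least $2\Lambda r$ from $\partial\mathcal M$. We use trilateration (compare Arias-Castro et al., 2020).

Divide all lengths by $r$, and let $z_j$ be the tangential projection of $x_j-x_i$. The errors $\Delta_{jk}=|\|y_j-y_k\|-\|z_j-z_k\||$ have mean square at most $Cs$, where $s=s_i+O(r^2)$. In all cases $e_i\le C(1+s)$, so we may assume that $s$ is small.

By (S2), there are clusters of at least $m/\Lambda$ points $z_j$ within $2a$ of each of $0,v_1/2,\dots,v_d/2$, where the $v_k$ are orthonormal. Choose one anchor at random from each cluster. The anchors always form a uniformly nondegenerate simplex. By averaging, some choice has errors at most $C\sqrt s$ between anchors and satisfies $\sum_j\Delta_j^2\le Cms$, where $\Delta_j$ is the largest error from $j$ to an anchor.

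The Gram matrices of the two anchor simplices differ by at most $C\sqrt s$. After a rigid motion of $Y$, each anchor therefore has $\|y_k-z_k\|\le C\sqrt s$. We claim that every $j\in N(i)$ satisfies
$$\|y_j-z_j\|\le C(\Delta_j+\sqrt s).$$
If $\Delta_j\ge1$, this is the triangle inequality. Otherwise $y_j$ is bounded, and differences of squared distances to the anchors give a uniformly invertible linear system for $y_j-z_j$, with right side at most $C(\Delta_j+\sqrt s)$. Squaring and summing proves the required bound on $e_i$. ∎

### A.6 Proof of Theorem 3

*Part (a).* Let $\kappa_0=\min_{\mathcal M_0}\kappa$ and $\ell=bR_N^{1/4}$, where $b$ is a large constant depending on $\mathcal M$. Once $b$ is fixed, $\ell$ is small whenever $R_N$ is small. By Theorem 1, $r=o(\ell^4)$, so Lemma 5 applies and the term $Cr$ in (12) is negligible.

Choose a maximal disjoint family of balls $B(p,7\ell)$ with centers in $\mathcal M_0$. Then $\sum_p\mu(B(p,\ell))\ge c\mu(\mathcal M_0)$. The balls satisfying (12) contribute at most
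$$\frac{CR_N}{\kappa_0^2\ell^4}=\frac{C}{\kappa_0^2b^4}$$
to this sum, which is less than half of it for large $b$. The other balls satisfy (11). Summing over them shows that the fraction of indices with $e_i\ge\theta$ is at least $c\mu(\mathcal M_0)\,r/\ell$, as claimed.

*Part (b).* Suppose the claim fails. Then for each $k\ge10$ there is $L_k$ for which one can find samples and embeddings with $r$ and $R_N$ arbitrarily small, and with fewer than $n/k$ points having an $L_k$-false neighbor. Put $\eta_k=1/(kL_k)$. Choose these samples and embeddings so that
$$r\le\theta_{\eta_k},\qquad L_kr\to0,\qquad L_k^dR_N/\theta_{\eta_k}\to0 .$$
Let $u_k$ be the maps of Lemma 2, and let $f$ be their limit from (C). Fix a small, geodesically convex interior ball $B$ centered at a point $p\in\mathcal M_0$.

Let $E_k$ be the set of $x\in B$ with both of the following properties:

* no $\eta_k$-bad patch meets $B(x,3L_kr)$;
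* some $x_i$ within $ar$ of $x$ has no $L_k$-false neighbor and satisfies $\|u_k(x_i)-y_i\|\le r/4$.

By (4), the first property fails on a set of $\mu$-measure at most $CL_k^dR_N/\theta_{\eta_k}$. By (6) and (S2), the second fails on a set of $\mu$-measure at most $C(1/k+R_N)$. Hence $\mu(B\setminus E_k)\to0$.

We claim that $u_k$ is injective on $E_k$. Suppose that $u_k(x)=u_k(x')$, and let $x_i,x_j$ be the associated sample points. By (5), $\|y_i-y_j\|\le r$. Since $x_i$ has no $L_k$-false neighbor, $t=d_{\mathcal M}(x,x')<3L_kr$. Taylor's formula along the geodesic and (5) now give
$$0=\|u_k(x)-u_k(x')\|\ge t\big(1-\eta_k-\tfrac32\eta_kL_k\big),$$
so $t=0$.

For continuous compactly supported $\varphi\ge0$, the change of variables formula yields
$$\int_{E_k}\varphi(u_k)\,d\mathrm{vol}\le(1-\eta_k)^{-d}\int_{\mathbb R^d}\varphi .$$
In the limit, the image of $\mathrm{vol}|_B$ under $f$ is at most Lebesgue measure.

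Take $x,x'$ near $p$ at distance $2t$. The balls $B(x,t)$ and $B(x',t)$ are disjoint, and each has volume $(1+o(1))\omega t^d$ as $t\to0$. Since $f$ is $1$-Lipschitz, it maps them into the Euclidean balls of radius $t$ about $f(x)$ and $f(x')$. The union of these Euclidean balls must have volume at least $(2-o(1))\omega t^d$. This forces
$$\|f(x)-f(x')\|\ge(1-o(1))\,d_{\mathcal M}(x,x'),$$
uniformly as $t\to0$.

By invariance of domain, $f$ is a homeomorphism from a neighborhood of $p$ onto an open set. The last inequality shows that both $f$ and its inverse preserve the lengths of curves. Hence $f$ preserves distances on a smaller ball about $p$, contrary to Lemma 4. ∎
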